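\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathsf{M}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\cut}{\mathsf{CUT}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\cS}{\mathbf{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\spn}[1]{\langle #1\rangle}

\biboptions{sort&compress}

\begin{document}

\begin{frontmatter}

\title{On the Space Needed to Tell High Modularity\\ from Low Modularity in One Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
DasGupta and Desai showed that, for a small constant $\eps$, regular graphs of modularity at least $1-\eps$ can be told apart from those of modularity at most $\eps$ in sub-exponential time. Polynomial time is now known to suffice. In this paper we determine how far the {\em memory} can be reduced when the edges are read once, in adversarial order. Fix any $0<\eps<1/2$. For $d$-regular graphs on $n$ nodes, with $d$ and $n/d$ larger than a constant depending on $\eps$, we show that $\Theta\big(\frac nd\log\frac nd\big)$ bits are necessary and sufficient for a randomized algorithm whose random bits are free. For constant $d$ this is, up to a constant factor, the cost of storing the whole graph. The same proof raises the one-pass lower bound of Kapralov and Krachun for beating the ratio $1/2$ for {\sc Max-Cut} from $\Omega(n)$ to the optimal $\Omega(n\log n)$ bits.
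\end{abstract}

\begin{keyword}
Modularity clustering \sep streaming algorithms \sep space lower bounds \sep maximum cut

\MSC[2010] 68Q17 \sep 68W25
\end{keyword}

\end{frontmatter}

\section{Introduction and Definitions}

The input throughout is a simple, unweighted, $d$-regular graph $G$ on the node set $V=\{1,\dots,n\}$, so $d<n$ and $nd$ is even. We write $A$ for its adjacency matrix, $J$ for an all-ones matrix, and $B=\frac1dA-\frac1nJ$. The notions we need from community finding~\cite{NG04} and from streaming are collected below.

\vspace*{0.1in}
\noindent
{\bf (a)}
The {\em modularity} of a partition $\cS$ of $V$ into communities is
\[
\M(\cS)=\frac1n\sum_{S\in\cS}\ \sum_{u,v\in S}B_{u,v}.
\]
It equals the fraction of edges that lie inside communities, minus $\sum_{S\in\cS}(|S|/n)^2$.

\vspace*{0.1in}
\noindent
{\bf (b)}
$\opt(G)$ is the largest modularity of a partition, and $\opt_k(G)$ is the largest modularity of a partition with at most $k$ parts. $\cut(G)$ is the largest fraction of the edges that cross a cut.

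\vspace*{0.1in}
\noindent
{\bf (c)}
For $0<\eps<1/2$, the {\em $\eps$-gap problem} asks us to accept if $\opt(G)\geq1-\eps$ and to reject if $\opt(G)\leq\eps$. Either answer is allowed otherwise.

\vspace*{0.1in}
\noindent
{\bf (d)}
A {\em one-pass algorithm with space $s$} knows $n$ and $d$, receives each edge once, and keeps at most $s$ bits from one edge to the next. It may consult a random string at any time without charge, and its computation is unrestricted. For every graph and every order of the edges it must be correct with probability at least $2/3$.

\vspace*{0.1in}
\noindent
{\bf (e)}
$\log$ has base $2$, and $[k]=\{1,\dots,k\}$.

\vspace*{0.1in}
The gap problem was studied by DasGupta and Desai~\cite{DD14}, who attacked it with algorithms for small-set expansion. Additive approximations based on semidefinite programming came later~\cite{DLT15,KMM16,GM26}. The following results are our points of comparison; none is used in our proofs.

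\begin{theorem}\label{known}~

\noindent
{\bf (a)}~{\rm\cite{DD14}}
For $\eps=10^{-6}$, the $\eps$-gap problem on regular graphs can be solved in sub-exponential time.

\vspace*{0.05in}
\noindent
{\bf (b)}~{\rm\cite{GM26}}
$\opt(G)$ can be approximated in polynomial time with additive error $0.3790$.

\vspace*{0.05in}
\noindent
{\bf (c)}~{\rm\cite{KK19}}
For every fixed $\eps>0$, a one-pass algorithm that approximates the value of {\sc Max-Cut} on general $n$-node graphs within the ratio $\frac12+\eps$ needs space $\Omega(n)$.
\end{theorem}

By (b), the running time in (a) can be made polynomial for every $\eps<0.31$, so no strong limit on improving (a) can come from time. These algorithms assume access to the whole graph, however, which is a serious demand for a large social network. We ask how much of it must be remembered.

We know of no earlier streaming lower bound stated for modularity. The closest work concerns {\sc Max-Cut} and other constraint satisfaction problems, where the bound rose from $\Omega(\sqrt n)$~\cite{KKS15} to $\Omega(n)$~\cite{KK19,CGSVV22}. Those proofs give each of several players a labelled matching, and they make the matchings public. The labels alone fit in $O(n)$ bits, so this method stops at $\Omega(n)$. Private matchings were used in~\cite{FMW25} to prove bounds below $n$ for many passes. The extra factor $\log n$ is known for exact problems such as connectivity~\cite{SW15}, and for outputting a near-optimal cut~\cite{LNSW26}. To our knowledge it was not known for randomized algorithms that only approximate the value of {\sc Max-Cut}.

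\section{Our Result}

\begin{theorem}\label{main-thm}~

\noindent
{\bf (a)}
For every $0<\eps<1/2$ there are constants $c,d_0>0$ such that, whenever $d\geq d_0$ and $n/d\geq d_0$, every one-pass algorithm for the $\eps$-gap problem on $d$-regular graphs with $n$ nodes needs space at least
\[
c\,\frac nd\,\log\frac nd .
\]

\noindent
{\bf (b)}
For every $0<\eps<1/4$, the same conclusion holds for distinguishing $\cut(G)\geq1-\eps$ from $\cut(G)\leq\frac12+\eps$.

\vspace*{0.05in}
\noindent
{\bf (c)}
For every fixed $\eta>0$ and all $n,d$, there is a one-pass algorithm with space $O\big(\frac nd\log\frac{2n}d\big)$ that estimates $\opt(G)$ on $d$-regular graphs with additive error at most $\eta$.
\end{theorem}

\begin{remark}[\bf reading Theorem~\ref{main-thm}]
Taking $\eta<\frac12-\eps$ in {\bf (c)} shows that {\bf (a)} is tight. Thus, in one pass and for the degrees in {\bf (a)}, the gap problem of~{\rm\cite{DD14}} with $\eps=10^{-6}$ costs as much, up to a constant factor, as estimating the modularity to any fixed accuracy.
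\begin{itemize}
\item
For constant $d\geq d_0$, the bound is $\Omega(n\log n)$, the order of the length of the input.
\item
Part {\bf (b)} with constant $d$ improves Theorem~\ref{known}{\bf (c)} to $\Omega(n\log n)$. This is optimal, since a random sample of $O(n)$ edges determines the value of {\sc Max-Cut} to any fixed accuracy.
\item
If random bits must be stored, the algorithm in {\bf (c)} uses $O(\frac nd\log n)$ bits. This still matches {\bf (a)} for $d\leq n^{0.99}$.
\end{itemize}
\end{remark}

The rest of this section proves Theorem~\ref{main-thm}.\footnote{The constants have not been optimized, and $c$ is very small.} We reduce (a) and (b) to a communication game, analyze the game, and then give the algorithm.

\subsection*{Preliminary Observations}

Each row of $B$ sums to $0$ and satisfies
\begin{equation}\label{rows}
\sum_v|B_{u,v}|\leq2,\qquad\sum_vB_{u,v}^2\leq\frac1d .
\end{equation}
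If the communities of $\cS$ receive independent uniform signs, the resulting vector $z$ has $\Ex[z^{\top}Bz]=n\,\M(\cS)$. Also, the cut defined by a sign vector $z$ contains a fraction $\frac12-\frac{z^\top Az}{2dn}$ of the edges. Hence, with $\theta(G)=\frac1n\max_{z\in\{\pm1\}^n}|z^{\top}Bz|$,
\begin{equation}\label{theta}
\opt(G)\leq\theta(G),\qquad\cut(G)\leq\frac{1+\theta(G)}2 .
\end{equation}
Merging the communities at random into $k$ groups gives expected modularity $(1-\frac1k)\M(\cS)$. So, as in~\cite{DD13},
\begin{equation}\label{optk}
\opt(G)-\frac1k\leq\opt_k(G)\leq\opt(G).
\end{equation}

\subsection*{A Game with Private Matchings}

Let $q\geq2$ be a power of two, let $\Gamma=\mathbb{F}_2^{\,\log q}$, let $0<\rho<1$, and let $N$ be even. There are $T$ players. Player $t$ holds a perfect matching $\pi_t$ of $[N]$ and a label $w_{t,e}\in\Gamma$ for each $e\in\pi_t$. The matchings are independent and uniform. The labels are drawn in one of two ways.
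\begin{itemize}
\item
Under the {\em null} distribution $\QQ$, they are independent and uniform.
\item
Under the {\em planted} distribution $\PP$, a hidden $x\in\Gamma^N$ is drawn uniformly. Then, independently, the label of each edge $uv$ is set to $x_u+x_v$ with probability $\rho$ and is uniform otherwise.
\end{itemize}
The players speak once each, in order. The message of player $t$ is a function of $(\pi_t,w_t)$ and the earlier messages. The {\em transcript} is the list of all messages. This is a noisy version of the game of~\cite{KK19}, with the difference that no player sees another player's matching.

\begin{theorem}\label{game}
For all $q,\rho,T$ there is $\gamma>0$ such that the following holds for all large even $N$. If every message has at most $\gamma N\log N$ bits, then the distributions of the transcript under $\PP$ and $\QQ$ have total variation distance at most $1/10$.
\end{theorem}

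\subsection*{From the Game to Regular Graphs}

We deduce (a) and (b) from Theorem~\ref{game}. Set $\eta=\eps/4$ and $\rho=1-\eta$. Let $q\geq1/\eta$ be a power of two, and let $T=\lceil2048\,q\,\eta^{-2}\ln(10/\eta)\rceil$. Let $N$ be the largest even integer with $n_0:=Nqd\leq n-d-1$. Then $n_1=n-n_0$ satisfies $d+1\leq n_1\leq3qd$, and $n_1d$ is even. We take $d_0$ so large that $5n_1\leq\eta n$ and that $N$ and $d$ are as large as needed below.

For $D_t\subseteq\mathbb{Z}_d$, let $J_t$ be the $d\times d$ matrix with entries $\one[i+i'\in D_t]$. Fix a partition $\mathbb{Z}_d=D_1\cup\dots\cup D_T$ such that, in spectral norm,
\begin{equation}\label{Dt}
\|J_t-J/T\|\leq\eta d/T\qquad\text{for all }t .
\end{equation}
A uniformly random partition works for large $d$. Indeed, the singular values of $J_t-J/T$ are the moduli of the $d$ Fourier sums of $\one_{D_t}-1/T$. By Hoeffding's inequality, each exceeds $\eta d/T$ with probability $e^{-\Omega(\eta^2d/T^2)}$.

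The graph $G$ has a main part with node set $[N]\times\Gamma\times\mathbb{Z}_d$. The other $n_1$ nodes carry a fixed $d$-regular graph, which the first player inserts. For each $e=uv\in\pi_t$, player $t$ inserts the edges
\begin{equation}\label{edges}
\big\{(u,\lambda,i),\ (v,\lambda+w_{t,e},i')\big\}\qquad(\lambda\in\Gamma,\ \ i+i'\in D_t).
\end{equation}
This rule is symmetric in $u$ and $v$. Every node of the main part has degree $\sum_t|D_t|=d$. No edge is inserted twice, because $i+i'$ determines $t$. So $G$ is simple and $d$-regular for all inputs of the players. Below, $o(1)$ refers to $N\to\infty$.

\vspace*{0.1in}
\noindent
{\bf Case I: the inputs are drawn from $\PP$.}

\vspace*{0.05in}
With probability $1-o(1)$, each player has $w_{t,uv}=x_u+x_v$ on at least a $1-2\eta$ fraction of $\pi_t$. Group the nodes $(v,\lambda,i)$ by the value of $\lambda+x_v$, and let the other $n_1$ nodes form one more community. At least a $1-2\eta$ fraction of the edges lie inside communities, and no community has more than $\eta n$ nodes. Hence $\opt(G)\geq1-3\eta\geq1-\eps$.

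\vspace*{0.1in}
\noindent
{\bf Case II: the inputs are drawn from $\QQ$.}

\vspace*{0.05in}
Let $P_t$ be the symmetric permutation matrix on $[N]\times\Gamma$ that joins $(u,\lambda)$ to $(v,\lambda+w_{t,uv})$ for $uv\in\pi_t$, and let $P=\frac1T\sum_tP_t$. We claim that, with probability $1-o(1)$,
\begin{equation}\label{disc}
\Big|\,y^{\top}Py-\frac{(\one^{\top}y)^2}{Nq}\,\Big|\leq\eta Nq\qquad\text{for all }y\in[-1,1]^{Nq}.
\end{equation}
Fix $y$ and put $y(u)=\sum_\lambda y(u,\lambda)$. Then
\[
\Ex[y^{\top}P_ty]=\frac1{q(N-1)}\sum_{u\neq v}y(u)y(v),
\]
which is within $2q$ of $(\one^{\top}y)^2/(Nq)$. Expose the $TN/2$ labelled edges one at a time, always matching the first unmatched point. Two outcomes of a step can be coupled, by a switching, so that the final inputs differ in at most two labelled edges. Each labelled edge contributes at most $2q$ in absolute value to $\sum_ty^{\top}P_ty$, so the martingale differences are at most $8q$. By Azuma's inequality, $y^{\top}Py$ deviates from its mean by more than $\eta Nq/4$ with probability at most $2e^{-\eta^2NT/1024}$.

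Take a union bound over a grid of at most $(10/\eta)^{Nq}$ vectors that approximates every $y$ within $\eta/8$ in each coordinate. Rounding to the grid changes the left side of~\eqref{disc} by at most $\eta Nq/2$. This proves the claim.

The adjacency matrix of the main part is $A_0=\sum_tP_t\otimes J_t$, so~\eqref{Dt} gives $\|A_0-P\otimes J\|\leq\eta d$. Given a sign vector $z_0$ on the main part, apply~\eqref{disc} to its averages over $i\in\mathbb{Z}_d$. We obtain
\[
\Big|\,\frac1d\,z_0^{\top}A_0z_0-\frac{(\one^{\top}z_0)^2}{n_0}\,\Big|\leq2\eta n_0 .
\]
Including the other $n_1$ nodes changes the first term by at most $n_1$ and the second by at most $4n_1$. Hence $\theta(G)\leq3\eta$. By~\eqref{theta}, $\opt(G)\leq\eps$ and $\cut(G)\leq\frac12+\eps$.

\vspace*{0.1in}
Now let the players run a one-pass algorithm with space $s$ for the $\eps$-gap problem. Each player passes on the memory, and the last announces the answer. The acceptance probabilities under $\PP$ and $\QQ$ differ by at least $\frac13-o(1)$, and this remains true for some fixed value of the random string. Theorem~\ref{game} gives $s>\gamma N\log N$. Since $N\geq n/(2qd)$, part (a) follows.

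For (b), fix a nonzero $\lambda_0\in\Gamma$ and replace $w_{t,e}$ by $w_{t,e}+\lambda_0$ in~\eqref{edges}. Case~II is unchanged. In Case~I, take a character $\chi$ of $\Gamma$ with $\chi(\lambda_0)=-1$ and give $(v,\lambda,i)$ the sign $\chi(\lambda+x_v)$. This cuts every edge that comes from a label equal to $x_u+x_v$. So $\cut(G)\geq(1-2\eta)n_0/n\geq1-\eps$, and (b) follows in the same way.

\subsection*{What One Message Reveals}

We turn to Theorem~\ref{game}. As in~\cite{KKS15,KK19}, we follow the Fourier coefficients of the likelihood of $x$ given the transcript. Those papers use hypercontractivity to exploit uncertainty about the labels. We exploit uncertainty about the matching instead: two matchings that yield the same short message form few cycles together. Lemma~\ref{product} turns this fact into a bound on the squared Fourier coefficients that can be iterated over the players.

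For $\lambda,\mu\in\Gamma$ let $\chi_\lambda(\mu)=(-1)^{\lambda\cdot\mu}$. For $\alpha\in\Gamma^N$ let $\chi_\alpha(x)=\prod_v\chi_{\alpha_v}(x_v)$, and let $|\alpha|$ be the number of nonzero coordinates of $\alpha$. For a function $g:\Gamma^N\to\mathbb{R}$ and a real vector $Z$ indexed by $\Gamma^N$, put
\[
\widehat g(\alpha)=\Ex_x[g(x)\chi_\alpha(x)],\qquad
W_\ell(g)=\sum_{|\alpha|=\ell}\widehat g(\alpha)^2,\qquad
\Phi_h(Z)=\sum_\alpha h^{|\alpha|}Z(\alpha)^2 .
\]
Here $x$ is uniform and $0^0=1$.

Consider a single player, with input $(\pi,w)$ and message $\sigma=\sigma(\pi,w)$. Probabilities and expectations concerning $\pi,w,\sigma$ are taken under $\QQ$. Given $x$, the density of the planted input with respect to the null input is
\[
L(x)=\prod_{e=uv\in\pi}\Big(1+\rho\sum_{\lambda\neq0}\chi_\lambda(w_e)\chi_\lambda(x_u)\chi_\lambda(x_v)\Big).
\]
So the likelihood ratio of the message is $f_\sigma(x)=\Ex[L(x)\mid\sigma]\geq0$. Define
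\[
\spn\pi=\{U\in\Gamma^N: U_u=U_v\text{ for all }uv\in\pi\},\qquad
p_\sigma(U)=\Pr[\,U\in\spn\pi\mid\sigma\,].
\]

Fix constants $a,\delta\in(0,1)$, and suppose that $\sigma$ takes at most $N^{aN/2}$ values. Call a value {\em typical} if its probability is at least $\delta N^{-aN/2}$. The message is typical with probability at least $1-\delta$. In the lemmas below, ``large $N$'' and $o(1)$ depend only on the fixed constants.

\begin{lemma}\label{cycles}
For large $N$, every typical $\sigma$, every perfect matching $\pi$ and every $h\in[0,1]$,
\[
\sum_{U\in\spn\pi}h^{|U|}p_\sigma(U)\leq2\,e^{qah^2N}.
\]
Moreover, $\Ex_x[f_\sigma^2]\leq2e^{qaN}$.
\end{lemma}

\begin{proof}
Let $\pi'$ be drawn from the distribution of the matching given $\sigma$. The union $\pi\cup\pi'$ splits into cycles, where a common edge counts as a cycle on two points. Let $k$ be their number. A vector lies in $\spn\pi\cap\spn{\pi'}$ exactly when it is constant on each cycle. So the sum in the lemma equals
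\[
\Ex_{\pi'}\prod_{\text{cycles }C}\big(1+(q-1)h^{|C|}\big)\ \leq\ e^{qah^2N}+q^{N/2}\Pr[k>aN].
\]
Suppose first that $\pi'$ is uniform, and expose it along alternating paths. When $2i$ points remain unmatched, the next edge closes a cycle with probability $1/(2i-1)$, whatever has happened before. Hence
\[
\Ex[N^k]=\prod_{i=1}^{N/2}\frac{N+2i-2}{2i-1}\leq\frac{(2N)^{N/2}}{(N/2)!}\leq(4e)^{N/2},
\]
and $\Pr[k>aN]\leq(4e)^{N/2}N^{-aN}$. Conditioning on a typical message multiplies probabilities by at most $N^{aN/2}/\delta$. Thus $q^{N/2}\Pr[k>aN]=o(1)$, which proves the first bound.

For the second, $\widehat L$ is supported on $\spn\pi$ and has entries in $[-1,1]$. So $|\widehat{f_\sigma}(U)|\leq p_\sigma(U)$, and
\[
\Ex_x[f_\sigma^2]\leq\sum_Up_\sigma(U)^2=\Ex\Big[\sum_{U\in\spn\pi}p_\sigma(U)\ \Big|\ \sigma\Big]\leq2e^{qaN}.\qedhere
\]
\end{proof}

\subsection*{Combining a Message with Earlier Knowledge}

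Let $g:\Gamma^N\to\mathbb{R}$ be a fixed function. It will represent the earlier messages. We split multiplication by $L$ into two stages. The first only acts on edges that touch the support of a Fourier index. The second creates new edges away from that support, and is where Lemma~\ref{cycles} applies.

For fixed $(\pi,w)$, the space of Fourier coefficient vectors is a tensor product over the edges $e=uv\in\pi$. The factor for $e$ has basis vectors $[\mu,\nu]$, where $\mu,\nu\in\Gamma$ are the values of $\alpha_u,\alpha_v$. Multiplication by $L$ acts as $\bigotimes_eK_e$, where
\[
K_e[\mu,\nu]=[\mu,\nu]+\rho\sum_{\lambda\neq0}\chi_\lambda(w_e)\,[\mu+\lambda,\nu+\lambda].
\]
Let $C_e$ send $[0,0]$ to $\rho\sum_{\lambda\neq0}\chi_\lambda(w_e)[\lambda,\lambda]$ and every other basis vector to zero. Since $C_e^2=0$, we have $K_e=(I+C_e)R_e$ with $R_e=(I-C_e)K_e$. A direct calculation gives
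\[
R_e[\mu,\nu]=\sum_{\lambda\in\Gamma}\kappa_{\mu,\nu}(\lambda)\,\chi_\lambda(w_e)\,[\mu+\lambda,\nu+\lambda],
\]
with the following coefficients, which lie in $[0,1]$ and do not depend on $w$:
\begin{itemize}
\item
If $\mu=\nu=0$, then $\kappa(0)=1$ and all other values are $0$.
\item
If $\mu\neq\nu$, then $\kappa(0)=1$ and all other values are $\rho$.
\item
If $\mu=\nu\neq0$, then $\kappa(0)=1-\rho^2$, $\kappa(\mu)=\rho$, and all other values are $\rho-\rho^2$.
\end{itemize}
Define the random vector $Z=\big(\bigotimes_eR_e\big)\widehat g$. Then
\begin{equation}\label{factor}
\widehat{gL}=\Big(\bigotimes_e(I+C_e)\Big)Z,\qquad\text{and in particular}\quad\widehat{gL}(0)=Z(0).
\end{equation}

\begin{lemma}\label{product}
For large $N$, every typical $\sigma$ and every $h\in[0,1/2]$,
\[
\Phi_h\big(\widehat{gf_\sigma}\big)\leq2\,e^{4qah^2N}\;\Ex\big[\Phi_{2h}(Z)\mid\sigma\big].
\]
\end{lemma}

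\begin{proof}
Write $U\sqsubseteq\xi$ if $U$ is obtained from $\xi\in\Gamma^N$ by setting some coordinates to zero. There are $2^{|\xi|}$ such $U$, and $|\xi|=|U|+|\xi-U|$. Expanding~\eqref{factor} gives
\[
\widehat{gL}(\xi)=\sum_{U\sqsubseteq\xi}\one[U\in\spn\pi]\;c_U\;Z(\xi-U),
\]
where $c_U=\pm\rho^{|U|/2}$ depends on $(\pi,w)$. Take expectations given $\sigma$. Apply the Cauchy--Schwarz inequality first to the sum over $U$ and then to each conditional expectation:
\[
\widehat{gf_\sigma}(\xi)^2\leq2^{|\xi|}\sum_{U\sqsubseteq\xi}p_\sigma(U)\;\Ex\big[\one[U\in\spn\pi]\,Z(\xi-U)^2\mid\sigma\big].
\]
Multiply by $h^{|\xi|}$ and sum over $\xi$. The pair $(U,\xi-U)$ determines $\xi$, so
\[
\Phi_h\big(\widehat{gf_\sigma}\big)\leq\Ex\Big[\Big(\sum_{U\in\spn\pi}(2h)^{|U|}p_\sigma(U)\Big)\,\Phi_{2h}(Z)\ \Big|\ \sigma\Big].
\]
Lemma~\ref{cycles} bounds the inner sum for every $\pi$.
\end{proof}

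Call $g$ {\em $a$-flat} if
\[
0\leq g\leq e^{aN/4}\qquad\text{and}\qquad W_\ell(g)\leq\Big(\frac{eaN}\ell\Big)^{\ell/2}\quad\text{for }1\leq\ell\leq aN .
\]
The constant function $1$ is $a$-flat for every $a$. Fix $h_0>0$, depending only on $q$ and $\rho$, such that
\[
qh_0\leq\frac1{10},\qquad\rho^2+qh_0\leq\rho,\qquad\tau:=qh_0+\sqrt\rho<1 .
\]

\begin{lemma}\label{moments}
Let $a$ be small enough in terms of $q$ and $\rho$, and let $N$ be large. If $g$ is $a$-flat and $\Ex_xg\leq2$, then
\[
\Ex\,\Phi_h(Z)\leq6\,e^{8q^2ah^2N}\quad(0\leq h\leq h_0),\qquad
\Ex\big(Z(0)-\Ex_xg\big)^2\leq5\sqrt a .
\]
\end{lemma}

\begin{proof}
Fix $\pi$. In the expansion of an entry $Z(\xi)$, distinct coefficients $\widehat g(\alpha)$ carry distinct characters of $w$. By orthogonality,
\[
\Ex_w\,\Phi_h(Z)=\sum_\alpha\widehat g(\alpha)^2\prod_{uv\in\pi}k(\alpha_u,\alpha_v),
\]
where $k(\mu,\nu)=\sum_\lambda\kappa_{\mu,\nu}(\lambda)^2\,h^{|(\mu+\lambda,\nu+\lambda)|}$. We have $k(0,0)=1$. If $\mu\neq\nu$ then $k(\mu,\nu)\leq qh$, and if $\mu=\nu\neq0$ then $k(\mu,\nu)\leq\rho^2+qh$. So if $|\alpha|=\ell$ and exactly $i$ edges of $\pi$ lie inside the support of $\alpha$, the product is at most $\rho^i(qh)^{\ell-2i}$.

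A given set of $2i\leq\ell$ points is a union of edges of $\pi$ with probability
\[
\prod_{j=0}^{i-1}\frac{2i-1-2j}{N-1-2j}\leq\Big(\frac\ell N\Big)^i .
\]
The expected product is therefore at most $\sum_i\binom\ell{2i}(\rho\ell/N)^i(qh)^{\ell-2i}$, and
\begin{equation}\label{levels}
\Ex\,\Phi_h(Z)\leq\widehat g(0)^2+\sum_{\ell\geq1}W_\ell(g)\Big(qh+\sqrt{\rho\ell/N}\Big)^{\ell}.
\end{equation}

Consider the levels $\ell>aN$. Their total weight is at most $\Ex_x[g^2]\leq e^{aN/2}$. The base of the power is at most $1/5$ when $\ell\leq N/100$, and is always at most $\tau$. So these levels contribute at most $e^{aN/2}(5^{-aN}+\tau^{N/100})$, which is $o(1)$ for small $a$.

For $1\leq\ell\leq aN$, use $(y+y')^\ell\leq(2y)^\ell+(2y')^\ell$ and $(ey/\ell)^{\ell}\leq e^{y}$. The $\ell$-th term is at most
\[
\Big(\frac{4eq^2ah^2N}\ell\Big)^{\ell/2}+(4ea)^{\ell/2}\leq2^{-\ell}e^{8q^2ah^2N}+(4ea)^{\ell/2}.
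\]
Summing over $\ell$ and using $\widehat g(0)^2\leq4$ proves the first bound.

For the second, note that $\Ex\,Z(0)=\widehat g(0)$ and $\Phi_0(Z)=Z(0)^2$. So~\eqref{levels} with $h=0$ bounds the variance of $Z(0)$ by $\sum_{\ell\geq1}(ea)^{\ell/2}+o(1)\leq5\sqrt a$.
\end{proof}

\subsection*{Preserving Flatness}

The product $gf_\sigma$ may have very high peaks. We cut them off, which is harmless because we only need a lower bound on the likelihood ratio.

\begin{lemma}\label{step}
For all $a',\delta\in(0,1)$ there is $a\in(0,a')$ such that the following holds for large $N$. Suppose that $g$ is $a$-flat, that $\Ex_xg\leq2$, and that $\sigma$ takes at most $N^{aN/2}$ values. Then, with probability at least $1-3\delta$ over $\sigma$, there is an $a'$-flat function $g'$ with
\[
g'\leq gf_\sigma\qquad\text{and}\qquad|\Ex_xg'-\Ex_xg|\leq\delta .
\]
\end{lemma}

\begin{proof}
First choose $b>0$ so small that
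\begin{equation}\label{chooseb}
b\leq a'\Big(\frac{\delta h_0}{192}\Big)^2\qquad\text{and}\qquad\Big(\frac{eq}b\Big)^be^b\leq e^{a'/4}.
\end{equation}
Then choose $a\leq b/(18q^2)$ so small that Lemma~\ref{moments} applies and $5\sqrt a\leq\delta^3/4$. Put $F=gf_\sigma$. We exclude three events, each of probability at most $\delta$.

The first is that $\sigma$ is not typical.

The second is that $|\Ex_xF-\Ex_xg|>\delta/2$. By~\eqref{factor}, $\Ex_xF=\Ex[Z(0)\mid\sigma]$. So Lemma~\ref{moments} and the inequalities of Jensen and Chebyshev bound its probability by $\delta$.

For the third, let $1\leq\ell\leq bN$ and choose $h$ with $h^2=h_0^2\ell/(4bN)$, so that $2h\leq h_0$. Since $W_\ell(F)\leq h^{-\ell}\Phi_h(\widehat F)$, Lemmas~\ref{product} and~\ref{moments} give
\[
\Ex\big[\one[\sigma\text{ typical}]\,W_\ell(F)\big]\leq12\,h^{-\ell}e^{36q^2ah^2N}\leq12\Big(\frac{4ebN}{h_0^2\ell}\Big)^{\ell/2}.
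\]
We exclude the event that $\sigma$ is typical and, for some such $\ell$, $W_\ell(F)$ exceeds this bound by a factor of more than $2^\ell/\delta$. By Markov's inequality its probability is at most $\delta$. For the remaining messages, the first condition in~\eqref{chooseb} gives
\begin{equation}\label{low}
W_\ell(F)\leq\frac14\Big(\frac{ea'N}\ell\Big)^{\ell/2}\qquad(1\leq\ell\leq bN).
\end{equation}

Fix a remaining message. By Lemma~\ref{cycles} and the bound $g\leq e^{aN/4}$,
\begin{equation}\label{l2}
\Ex_x[F^2]\leq2e^{(q+1/2)aN}\leq e^{bN/2}.
\end{equation}
Put $\Delta=F\cdot\one[F>e^{a'N/4}]$ and $g'=F-\Delta$. Then $0\leq g'\leq F$ and $g'\leq e^{a'N/4}$. By~\eqref{l2}, every Fourier coefficient of $\Delta$ has absolute value at most $\Ex_x\Delta\leq e^{bN/2-a'N/4}$. At most $(eq/b)^{bN}$ indices $\alpha$ have $|\alpha|\leq bN$. So the second condition in~\eqref{chooseb} gives
\[
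\sum_{0\leq\ell\leq bN}W_\ell(\Delta)\leq e^{-a'N/4}=o(1).
\]
In particular $\Ex_x\Delta=o(1)$, so $|\Ex_xg'-\Ex_xg|\leq\delta$.

It remains to bound the levels of $g'$. For $1\leq\ell\leq bN$, inequality~\eqref{low} gives
\[
W_\ell(g')\leq2W_\ell(F)+2W_\ell(\Delta)\leq(ea'N/\ell)^{\ell/2}.
\]
For $bN<\ell\leq a'N$, inequality~\eqref{l2} gives
\[
W_\ell(g')\leq\Ex_x[F^2]\leq e^{\ell/2}\leq(ea'N/\ell)^{\ell/2}.
\]
Thus $g'$ is $a'$-flat.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{game}]
Let $\delta=1/(40T)$ and $a_T=1/2$. For $t=T,\dots,1$, let $a_{t-1}<a_t$ be the constant that Lemma~\ref{step} provides for $a'=a_t$. Put $\gamma=a_0/2$, so that each message takes at most $N^{a_0N/2}$ values.

Once the earlier messages are fixed, the message $\sigma_t$ is a function of $(\pi_t,w_t)$; let $f_t(x)$ be its likelihood ratio. The players' inputs are independent under $\QQ$, and they are independent under $\PP$ given $x$. Hence
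\[
\frac{\PP(\sigma_1,\dots,\sigma_T)}{\QQ(\sigma_1,\dots,\sigma_T)}=\Ex_x\prod_{t=1}^Tf_t(x).
\]
Start with $g_0=1$ and apply Lemma~\ref{step} to each player in turn, conditioned on the earlier messages. With $\QQ$-probability at least $1-3T\delta$, we obtain $a_t$-flat functions $g_t\leq f_1\cdots f_t$ with $|\Ex_xg_t-1|\leq t\delta$ for all $t$. On this event the ratio above is at least $1-T\delta$. The total variation distance is the $\QQ$-expectation of $\max\{0,1-\PP/\QQ\}$, so it is at most $4T\delta=1/10$.
\end{proof}

This completes the proof of Theorem~\ref{main-thm}(a) and (b).

\subsection*{The Matching Algorithm}

The algorithm keeps the subgraph induced by about $n/d$ random nodes. Sampling of this kind is known to preserve the value of constraint satisfaction problems~\cite{BHHS11}. We give a direct proof for modularity, using symmetrization in the manner of~\cite{RV07}.

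Let $k$ be a large integer in terms of $\eta$, and let $\Lambda$ be a large constant in terms of $k$. If $d\leq\Lambda$, store the whole graph. Otherwise put $p=\Lambda/d$, and use the random string to select each node independently with probability $p$. Let $\omega_v=1/p$ if $v$ is selected and $\omega_v=0$ if not. For a symmetric matrix $H$ define
\[
\val(H,\omega)=\frac1n\max_{x\in[k]^V}\ \sum_{u\neq v}\omega_u\omega_vH_{u,v}\one[x_u=x_v].
\]
Since $B_{u,u}=-1/n$, we have $\val(B,\one)=\opt_k(G)+1/n$.

The algorithm stores the edges between selected nodes, naming each node by its rank among the selected ones. It outputs $\val(B,\omega)-1/n$. It gives up if there are more than $10pn$ selected nodes or more than $5p^2nd$ such edges, which happens with probability at most $1/5$. The space is $O(\frac nd\log\frac{2n}d)$. We show that
\begin{equation}\label{sample}
\Ex\,\val(B,\omega)\leq\val(B,\one)+\frac4k+\frac{4k^2}{\sqrt\Lambda}.
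\end{equation}

By~\eqref{rows} and averaging, there is a partition $V_1,\dots,V_k$ of $V$ such that the sum of $|B_{u,v}|$ over pairs $u\neq v$ in a common part is at most $2n/k$. Let $B'$ be $B$ with these entries set to zero. Replacing $B$ by $B'$ changes each of $\Ex\,\val(B,\omega)$ and $\val(B,\one)$ by at most $2/k$. We now reset the weights to $1$, one part at a time.

Consider the step for $V_j$. Condition on the current weights $\omega'_u$ outside $V_j$, which have mean $1$ and are independent of the weights in $V_j$. For a labelling $x$ of the nodes outside $V_j$, and for $v\in V_j$ and $i\in[k]$, let
\[
\psi_{v,i}(x)=\sum_{u\notin V_j}\omega'_uB_{u,v}\one[x_u=i],\qquad\psi_v(x)=\max_i\psi_{v,i}(x).
\]
The nodes of $V_j$ do not interact in $B'$, so their best labels contribute $\frac2n\sum_{v\in V_j}\omega_v\psi_v(x)$. Resetting their weights therefore lowers the expected value by at most
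\[
\frac2n\,\Ex\max_x\sum_{v\in V_j}(\omega_v-1)\psi_v(x)\leq\frac4n\,\Ex\max_x\sum_{v\in V_j}r_v\omega_v\psi_v(x),
\]
where the $r_v$ are independent uniform signs. This is the usual symmetrization inequality.

The contraction principle~\cite[Lemma~26.9]{SB14} states that $\Ex\max_{y\in Y}\sum_vr_v\varphi(y_v)\leq\Ex\max_{y\in Y}\sum_vr_vy_v$ for a finite set $Y$ of real vectors and a $1$-Lipschitz function $\varphi$. Apply it $k-1$ times, using $\max\{y,y'\}=\frac12(y+y'+|y-y'|)$. The last bound is then at most
\begin{align*}
\frac4n\sum_{i=1}^k\Ex\max_x\sum_{v\in V_j}r_v\omega_v\psi_{v,i}(x)
&\leq\frac{4k}n\sum_{u\notin V_j}\omega'_u\ \Ex\Big|\sum_{v\in V_j}r_v\omega_vB_{u,v}\Big|\\
&\leq\frac{4k}{n\sqrt{pd}}\sum_{u\notin V_j}\omega'_u ,
\end{align*}
by~\eqref{rows} and $\Ex[\omega_v^2]=1/p$. Its expectation is at most $4k/\sqrt\Lambda$. Summing over the $k$ steps proves~\eqref{sample}.

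Finally, fix a labelling that attains $\val(B,\one)$, and let $X$ be its value under the weights $\omega$. Then $X\leq\val(B,\omega)$ and $\Ex X=\val(B,\one)$. Expanding $X$ in the independent variables $\omega_v-1$ and using~\eqref{rows} gives
\[
\mathrm{Var}\,X\leq\frac{16}{pn}+\frac2{p^2nd}\leq\frac{18}\Lambda .
\]
Together with~\eqref{optk} and~\eqref{sample}, this yields
\[
\Ex\,\Big|\val(B,\omega)-\frac1n-\opt(G)\Big|\leq\frac5k+\frac{4k^2}{\sqrt\Lambda}+\sqrt{\frac{18}\Lambda}\leq\frac\eta{10}
\]
for suitable $k$ and $\Lambda$. By Markov's inequality, the algorithm is correct with probability at least $1-\frac15-\frac1{10}>\frac23$. This proves Theorem~\ref{main-thm}(c).\qed

\section*{Further Research}

Our lower bound uses the fact that each matching is independent of everything said before it arrives, and a second pass destroys this independence. Does the gap problem on graphs of constant degree still need $\Omega(n\log n)$ bits when two passes are allowed? It would also be interesting to determine the space needed when the edges arrive in random order, and the true dependence of the constant $c$ on $\eps$.

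\end{document}
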